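# Negative curvature directions and the quality of local minimizers: sharp worst-case bounds for quartic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that use negative curvature directions are often reported to reach lower local minimizers. We study when such a gain can be guaranteed, measuring it by the fraction of the globally optimal decrease that a method attains. Let $f(x)=\frac12x^TAx+\frac14\sum_j(x^TB_jx)^2$, with $B_j\succeq0$ and $\sum_jB_j\succ0$. Measured from the origin, every local minimizer attains the fraction $1/9$. On badly scaled instances, monotone methods with bounded steps and a first order complexity bound do no better from most starting points near the origin, whether or not they use negative curvature. We give a randomized nonmonotone method that moves only along suitably scaled negative curvature directions. Started at or near the origin, it attains $1/3-\varepsilon$ in expectation. By a known hardness result, no polynomial time algorithm guarantees more than $1/3$ unless NP = RP.

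If a linear term is added, the classical methods guarantee no positive fraction from the origin, while the new method followed by local descent guarantees $1/10-\varepsilon$ in expectation. Finally, if the quartic term is an arbitrary positive convex form, we prove that no polynomial time algorithm improves on $1/9$, under the planted clique hypothesis.

**Keywords:** Large scale unconstrained optimization, Negative curvature directions, Second order critical points, Quality profiles, Approximation guarantees

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth, nonconvex and bounded below. Since the work of McCormick [17] and of Moré and Sorensen [19], negative curvature has been used in linesearch methods through the scheme

$$x_{k+1}=x_k+\alpha_k^2d_k+\alpha_ks_k.\tag{1.2}$$

Here $d_k$ is gradient-related, $s_k^T\nabla f(x_k)\le0$ and $s_k^T\nabla^2f(x_k)s_k\le0$. How to scale $s_k$, and how to combine it with $d_k$, are recurring questions [1, 4, 11].

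The usual theoretical justification of (1.2) is convergence to second order critical points. The benefit observed in practice goes further. Fasano, Piermarini and Roma [8] compare a truncated Newton method with a variant that uses negative curvature directions obtained from the SYMMBK solver. The two codes reach different solutions on 30 problems, and the variant finds the lower value on 25 of them. To measure this effect, those authors introduce *quality profiles* [8, 9].

Second order convergence does not explain this observation, since it does not distinguish one local minimizer from another. The same holds for results on avoiding saddle points [5, 15]. We therefore ask whether negative curvature directions can be *proved* to yield better local minimizers.

Let $f^*=\inf f$, and let $x_0$ be a starting point with $f(x_0)>f^*$. We measure the quality of a point $x$ by

$$\phi(x)=\frac{f(x_0)-f(x)}{f(x_0)-f^*}.$$

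A quality profile with reference value $f^*$ counts a problem as solved at level $\tau$ exactly when $\phi\ge1-\tau$. No positive lower bound on $\phi$ is possible for local methods on all smooth functions, so we need a problem class. We take

$$f(x)=b^Tx+\tfrac12x^TAx+\tfrac14\sum_{j=1}^m(x^TB_jx)^2,\qquad B_j\succeq0,\quad\sum_{j=1}^mB_j\succ0,\tag{1.3}$$

where $A$ is an arbitrary symmetric matrix. Up to additive constants, this class includes coupled double-well energies and the quartic least squares forms of phase retrieval and distance geometry. It also includes the CURLY problems, which account for eight of the 30 problems above.

Our results are the following.

- We define Algorithm CF (*curvature first*), which exhausts negative curvature before any gradient step is taken. It scales its directions by the accumulated squares of the previous steps, and chooses their signs at random. Theorem 4.3 bounds its expected decrease from any point with negative curvature, under a one-sided bound on the fourth derivative.
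- For (1.3) with $b=0$ and $x_0=0$, Algorithm CF attains $\mathbb E\phi\ge1/3-O(\varepsilon)$. It needs $O(m\varepsilon^{-1}\log(m/\varepsilon))$ eigenvector computations on average, whatever the data. For arbitrary $b$, it attains $1/10-O(\varepsilon)$ once followed by local descent (Corollary 4.4).
- For monotone methods with bounded steps and a first order complexity bound, the corresponding worst-case values are at most $1/9$ and $0$ (Theorem 5.3). This covers the standard implementations of (1.2), so the gain depends on *how* negative curvature is used.
- The value $1/3$ cannot be improved in polynomial time unless NP = RP (Proposition 6.1, a consequence of [12]). If the quartic term is only convex and positive, and $b=0$, the threshold drops to $1/9$ under the planted clique hypothesis (Theorem 6.2). In that case no efficient method has a better guarantee than an arbitrary local minimizer.

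To our knowledge, no worst-case separation of this kind was known. The closest earlier work comes from other areas. For $B_j=e_je_j^T$ and $b=0$, problem (1.3) is equivalent to the $L_4$ Grothendieck problem. There the ratio $1/3$ is known to be attainable by a convex relaxation over the semidefinite cone, followed by Gaussian rounding [12, 14]. What is new here is that a local method attains it, using negative curvature of the Hessian at its current iterate. Subag [22] followed Hessian eigenvectors from the origin to optimize random spin glass energies (see also [13]), and that idea underlies our method. Eigenvector algorithms for Max-Cut with worst-case guarantees appear in [21, 23].

Our comparisons concern the worst case, in exact arithmetic. They do not say that one method is better on every instance, and we report no numerical experiments.

Section 2 gives the assumptions and the bound valid for all local minimizers. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 treats classical descent methods, and Section 6 treats arbitrary polynomial time methods. Throughout, $\|\cdot\|$ is the Euclidean norm, $\{e_j\}$ is the canonical basis, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$.

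## 2 Preliminaries

Fix matrices $B_1,\dots,B_m\succeq0$ with positive definite sum. For $x\in\mathbb R^n$ and $w\in\mathbb R^m$, set

$$u(x)=(x^TB_1x,\dots,x^TB_mx)^T,\qquad M(w)=\sum_{j=1}^mw_jB_j,$$

so that $x^TM(w)x=w^Tu(x)$.

**Assumption 2.1.** *The function $f\in C^4(\mathbb R^n)$ is bounded below, and*

$$\nabla^4f(x)[y,y,s,s]\le6\,u(y)^Tu(s)\qquad\text{for all }x,y,s\in\mathbb R^n.$$

For (1.3) the left-hand side equals $2\sum_j[(y^TB_jy)(s^TB_js)+2(y^TB_js)^2]$, so the assumption follows from the Cauchy–Schwarz inequality. It still holds if arbitrary cubic terms are added. The inequality also holds for a partially separable function $\sum_jf_j(U_jx)$ with $\|\nabla^4f_j\|\le L_j$, on taking $B_j=(L_j/6)^{1/2}U_j^TU_j$.

Apply Taylor's theorem at $t=\pm1$ to $t\mapsto f(x+ts)$ and to $t\mapsto y^T\nabla^2f(x+ts)y$. The odd terms cancel, and Assumption 2.1 gives

$$\tfrac12[f(x+s)+f(x-s)]\le f(x)+\tfrac12s^T\nabla^2f(x)s+\tfrac14\|u(s)\|^2,\tag{2.1}$$

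$$\tfrac12y^T[\nabla^2f(x+s)+\nabla^2f(x-s)]y\le y^T\nabla^2f(x)y+3\,u(y)^Tu(s).\tag{2.2}$$

We measure the negative curvature available at $x$ by

$$\Gamma(x)=\max\Big\{-\operatorname{tr}(\nabla^2f(x)Y):\ Y\succeq0,\ \sum_j[\operatorname{tr}(B_jY)]^2\le1\Big\}.\tag{2.3}$$

This is a relaxation of the type used in [14]. The algorithm does not need to solve it. Taking $Y$ of rank one gives

$$y^T\nabla^2f(x)y\ge-\Gamma(x)\,\|u(y)\|\qquad\text{for all }y.\tag{2.4}$$

We next record what second order conditions guarantee by themselves. The argument is in the spirit of [18], and its key inequality is a case of those in [7].

**Proposition 2.2.** *Let $f(x)=\frac12x^TAx+\frac14P(x)$, where $P$ is a convex quartic form that is positive away from the origin. Then every second order critical point $\bar x$ satisfies $f(\bar x)\le f^*/9$.*

*Proof.* Let $P(x)=P(y)=1$, and set $\mu=\frac1{12}y^T\nabla^2P(x)y$. The function

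$$\tfrac12[P(ax+cy)+P(ax-cy)]=a^4+6\mu a^2c^2+c^4$$

is convex in $(a,c)$. Its second derivative at $(1,1)$ along $(1,-1)$ is $24(1-\mu)$, so $\mu\le1$. By homogeneity, $y^T\nabla^2P(x)y\le12\sqrt{P(x)P(y)}$ for all $x,y$. Since $\nabla^2f(\bar x)\succeq0$, every $y$ satisfies

$$f(y)\ge-\tfrac32\sqrt{P(\bar x)P(y)}+\tfrac14P(y)\ge-\tfrac94P(\bar x).$$

Finally, $\bar x^T\nabla f(\bar x)=0$ gives $f(\bar x)=-\frac14P(\bar x)$. □

In particular, the proposition applies to (1.3) with $b=0$.

## 3 Scaling the negative curvature direction

Write $H_k=\nabla^2f(x_k)$ and $\Gamma=\Gamma(x_0)$. If $H_0\succeq0$, that is $\Gamma=0$, the method returns $x_0$. Otherwise it proceeds as follows.

> **Algorithm CF**
>
> Choose $\varepsilon\in(0,1/8)$, $\kappa\in(0,1]$ and $\rho_0\in(0,\varepsilon\Gamma]$. Set $w_0=\rho_0m^{-1/2}\mathbf 1$. For $k=0,1,\dots$:
>
> 1. Let $\lambda_k=\min_{v\ne0}\dfrac{v^TH_kv}{v^TM(w_k)v}$. Stop if $\lambda_k>-\varepsilon$, and continue if $\lambda_k<-2\varepsilon$. In between, either choice is allowed.
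> 2. Find $v_k\ne0$ with $v_k^TH_kv_k\le\kappa\lambda_k\,v_k^TM(w_k)v_k$.
> 3. Set $s_k=\alpha_kv_k$, where $\alpha_k=\sqrt{\kappa\varepsilon\,w_k^Tu(v_k)}\,/\,\|u(v_k)\|$.
> 4. Draw an independent uniform sign $\xi_k\in\{-1,1\}$. Set $x_{k+1}=x_k+\xi_ks_k$ and $w_{k+1}=w_k+u(s_k)$.
>
> If the method stops at iteration $K$, return a point $\hat x$ with the lowest value of $f$ among $x_0,\dots,x_K$.

Any monotone method can then be started from $\hat x$ to reach a second order critical point. This can only increase $\phi$.

**Observation 3.1.** A valid $\rho_0$ costs one eigenvalue computation. Let $-\gamma_0<0$ be the smallest eigenvalue of the pencil $(H_0,M(\mathbf 1))$. Then

$$\gamma_0\le\Gamma\le\sqrt m\,\gamma_0.\tag{3.1}$$

The first inequality follows from (2.4) and $\mathbf 1^Tu(v)\ge\|u(v)\|$. The second follows from $H_0\succeq-\gamma_0M(\mathbf 1)$. Hence we may take $\rho_0=\varepsilon\gamma_0$.

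**Observation 3.2.** Step 2 is the usual requirement of a fixed fraction of the leftmost eigenvalue, imposed in the metric $M(w_k)$. When $B_j=e_je_j^T$, this metric is a diagonal scaling stored in one vector. Like Newton's method, Algorithm CF is invariant under linear changes of variables, provided the $B_j$ are transformed accordingly. The update of $w_k$ resembles AdaGrad [6], and Step 3 resembles the width-independent steps of [10]. Random signs for negative curvature steps were used, for a different purpose, in [4, 16].

## 4 Theoretical results for Algorithm CF

In the next three statements, Assumption 2.1 holds and $\Gamma>0$. For $k\ge K$ we set $s_k=0$, so that $x_k$ and $w_k$ remain constant. Define

$$\rho_k=\|w_k\|,\qquad p_k=w_k^Tu(s_k),\qquad a_k=\frac\kappa2\Big(-\lambda_k-\frac\varepsilon2\Big)p_k,\qquad D=f(x_0)-f^*.$$

Let $\mathcal F_k$ contain all information available just before $\xi_k$ is drawn. In particular, $s_k$, $\rho_{k+1}$ and the event $\{K=k\}$ are $\mathcal F_k$-measurable.

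Step 3 gives

$$\|u(s_k)\|^2=\kappa\varepsilon p_k,\qquad\rho_{k+1}^2-\rho_k^2=2p_k+\|u(s_k)\|^2\le(2+\varepsilon)p_k.\tag{4.1}$$

Since $p_k\le\rho_k\|u(s_k)\|$, we have $\|u(s_k)\|\le\varepsilon\rho_k$. Thus $w_k$ and $x_k$ are bounded random variables for each fixed $k$.

The first lemma shows that the method stops, and bounds its decrease in terms of the $a_k$.

**Lemma 4.1.** *For every $k$,*

$$\min\{k,K\}\le\frac m{\kappa\varepsilon}\log\frac{\rho_k^2}{\rho_0^2}.\tag{4.2}$$

*Moreover,*

$$\mathbb EK\le\frac m{\kappa\varepsilon}\log\Big(1+\frac{9D}{\kappa\varepsilon\rho_0^2}\Big),\qquad\mathbb Ef(x_K)\le f(x_0)-\mathbb E\sum_{k<K}a_k.\tag{4.3}$$

*Proof.* For $k<K$ the vector $u(s_k)$ is nonnegative and nonzero. By (4.1),

$$\sum_ju_j(s_k)\,[u_j(s_k)-\kappa\varepsilon w_{k,j}]=0.$$

Hence $u_j(s_k)\ge\kappa\varepsilon w_{k,j}$ for some $j$. So each step multiplies some weight by at least $1+\kappa\varepsilon$, and no weight decreases. By the arithmetic–geometric mean inequality,

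$$(1+\kappa\varepsilon)^{\min\{k,K\}}\le\prod_j\frac{w_{k,j}}{w_{0,j}}\le\Big(\frac{\rho_k}{\rho_0}\Big)^m.$$

Since $\log(1+\kappa\varepsilon)\ge\kappa\varepsilon/2$, this proves (4.2).

By (2.1), Step 2 and (4.1),

$$\mathbb E[f(x_{k+1})\mid\mathcal F_k]\le f(x_k)+\tfrac12\kappa\lambda_kp_k+\tfrac14\kappa\varepsilon p_k=f(x_k)-a_k.$$

Therefore

$$\mathbb E\sum_{i<k}a_i\le f(x_0)-\mathbb Ef(x_k)\le D.\tag{4.4}$$

For $i<K$ we have $\lambda_i\le-\varepsilon$, so $a_i\ge\frac{\kappa\varepsilon}4p_i\ge\frac{\kappa\varepsilon}9(\rho_{i+1}^2-\rho_i^2)$. Hence $\mathbb E\rho_k^2\le\rho_0^2+9D/(\kappa\varepsilon)$. Taking expectations in (4.2), using Jensen's inequality and letting $k\to\infty$, we obtain the bound on $\mathbb EK$.

In particular $K$ is almost surely finite. The second bound in (4.3) follows from (4.4) by monotone convergence and Fatou's lemma, because $f$ is bounded below. □

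The second lemma contains the main idea. Since the signs are unbiased, the negative curvature present at $x_0$ is lost, on average, at rate at most $3$ per unit of $\rho_k$. This holds whichever directions the method chooses.

Let $Y$ attain the maximum in (2.3) at $x_0$, and set $Z_k=-\operatorname{tr}(H_kY)$. For $r\ge\rho_0$, let $k(r)$ be the first index $k$ such that $k=K$ or $\rho_{k+1}>r$.

**Lemma 4.2.** *For all $k\ge0$ and $r\ge\rho_0$,*

$$Z_k\le(-\lambda_k)_+\,\rho_k,\qquad\mathbb EZ_{k(r)}\ge\Gamma-3r.$$

*Proof.* Let $U\in\mathbb R^m$ have entries $\operatorname{tr}(B_jY)$. Then $U\ge0$ and $\|U\|\le1$, so $0\le U^Tw_k\le\rho_k$. From $H_k\succeq\lambda_kM(w_k)$ we get $Z_k\le-\lambda_kU^Tw_k$, which proves the first inequality.

Write $Y=\sum_iy_iy_i^T$ and sum (2.2) over $i$. This gives

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge Z_k-3U^Tu(s_k)=Z_k-3U^T(w_{k+1}-w_k).$$

Hence $Z_k+3U^Tw_k$ is a submartingale, and its initial value is at least $\Gamma$. The index $k(r)$ is a stopping time with $\rho_{k(r)}\le r$. By (4.2) it is bounded by a deterministic constant. Optional stopping yields

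$$\Gamma\le\mathbb EZ_{k(r)}+3\,\mathbb E[U^Tw_{k(r)}]\le\mathbb EZ_{k(r)}+3r.\qquad\square$$

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $x_0$ be any point with $\Gamma(x_0)>0$. Then Algorithm CF stops almost surely, and*

$$\mathbb Ef(\hat x)\le\mathbb Ef(x_K)\le f(x_0)-(1-8\varepsilon)\,\kappa\,\frac{\Gamma(x_0)^2}{12}.$$

*Proof.* Let $k<K$ and $\rho_k\le r<\rho_{k+1}$. Then $k(r)=k$. By Lemma 4.2 and $\lambda_k\le-\varepsilon$,

$$\Big(-\lambda_k-\frac\varepsilon2\Big)r\ge(Z_k-2\varepsilon r)_+.$$

By (4.1) we have $\frac12p_k\ge\frac1{2+\varepsilon}\int_{\rho_k}^{\rho_{k+1}}r\,dr$. Consequently,

$$a_k\ge\frac\kappa{2+\varepsilon}\int_{\rho_k}^{\rho_{k+1}}(Z_{k(r)}-2\varepsilon r)_+\,dr.$$

For $r\ge\rho_K$ we have $k(r)=K$. The stopping test and Lemma 4.2 give $Z_K\le2\varepsilon\rho_K\le2\varepsilon r$, so the integrand vanishes there. Summing over $k$,

$$\sum_{k<K}a_k\ge\frac\kappa{2+\varepsilon}\int_{\rho_0}^\infty(Z_{k(r)}-2\varepsilon r)_+\,dr.$$

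Take expectations, and use Tonelli's theorem, Jensen's inequality and Lemma 4.2:

$$\mathbb E\sum_{k<K}a_k\ge\frac\kappa{2+\varepsilon}\int_{\rho_0}^\infty\big(\Gamma-(3+2\varepsilon)r\big)_+dr=\frac{\kappa\,\big(\Gamma-(3+2\varepsilon)\rho_0\big)_+^2}{2(2+\varepsilon)(3+2\varepsilon)}.$$

Since $\rho_0\le\varepsilon\Gamma$ and $\varepsilon<1/8$, the last quantity is at least

$$\frac{\kappa\Gamma^2}{12}\cdot\frac{(1-13\varepsilon/4)^2}{(1+\varepsilon/2)(1+2\varepsilon/3)}\ge(1-8\varepsilon)\frac{\kappa\Gamma^2}{12}.$$

Lemma 4.1 completes the proof. □

### 4.1 Consequences for the quality of the solutions

**Corollary 4.4.** *Let $f$ be of the form (1.3), and set $c=(1-8\varepsilon)\kappa$.*

*(i) Let $b=0$, $f(x_0)\le0$ and $\|u(x_0)\|\le\delta\,\Gamma(0)$, with $0\le\delta<1/3$. Then*

$$\mathbb E\phi(\hat x)\ge\frac c3(1-3\delta)^2.$$

*If $x_0=0$ and $\rho_0=\varepsilon\gamma_0$, then also $\mathbb EK\le\frac m{\kappa\varepsilon}\log\big(1+\frac{3m}{\kappa\varepsilon^3}\big)$.*

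*(ii) Let $b$ be arbitrary and $x_0=0$. Let $\bar x$ be any stationary point with $f(\bar x)\le f(\hat x)$. Then $\mathbb E\phi(\bar x)\ge c/10$.*

*Proof.* (i) By (2.4), $f(y)\ge-\frac12\Gamma(0)\|u(y)\|+\frac14\|u(y)\|^2\ge-\frac14\Gamma(0)^2$ for all $y$. Hence $D\le\Gamma(0)^2/4$. Moreover,

$$\nabla^2f(x)=A+\sum_j\big[(x^TB_jx)B_j+2B_jxx^TB_j\big]\preceq A+3M(u(x)),$$

so $\Gamma(x_0)\ge\Gamma(0)-3\|u(x_0)\|\ge(1-3\delta)\Gamma(0)$. Theorem 4.3 gives the first claim. The second follows from (3.1) and (4.3).

(ii) Fix $h\in\mathbb R^n$, and put $r_j=\bar x^TB_jh$. Since $\nabla f(\bar x)=0$,

$$f(\bar x+h)-f(\bar x)=\tfrac12h^TAh+\tfrac14\sum_j\big[2u_j(\bar x)u_j(h)+4r_j^2+4r_ju_j(h)+u_j(h)^2\big].$$

As $u_j(\bar x)u_j(h)\ge r_j^2$, each bracket is at least $6r_j^2+4r_ju_j(h)+u_j(h)^2\ge\frac13u_j(h)^2$. Thus, by (2.4),

$$f(\bar x+h)-f(\bar x)\ge-\tfrac12\Gamma\|u(h)\|+\tfrac1{12}\|u(h)\|^2\ge-\tfrac34\Gamma^2.$$

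So $f(0)-f(\bar x)\ge D-\frac34\Gamma^2$. Together with Theorem 4.3, this gives

$$\mathbb E[f(0)-f(\bar x)]\ge c\max\Big\{\frac{\Gamma^2}{12},\,D-\frac34\Gamma^2\Big\}\ge\frac{cD}{10}.$$

The last step averages the two terms with weights $9/10$ and $1/10$. □

For small $\varepsilon$ and $\delta$, part (i) improves on Proposition 2.2 as soon as $\kappa>1/3$.

**Observation 4.5.** Since $0\le\phi(\hat x)\le1$, a run attains $\mathbb E\phi(\hat x)-\varepsilon$ with probability at least $\varepsilon$. Take any finite test set from (1.3) with $b=0$ and $x_0=0$. Set $\kappa=1$, and keep the best of $\lceil\varepsilon^{-1}\log(|\mathcal P|/\delta)\rceil$ runs on each of its $|\mathcal P|$ problems. With probability at least $1-\delta$, the quality profile then equals $1$ for all $\tau\ge2/3+4\varepsilon$.

**Observation 4.6.** Theorem 4.3 remains true if every step longer than some $\Delta>0$ is shortened to length $\Delta$. The first relation in (4.1) becomes the inequality "$\le$", which suffices for the decrease estimates. Each shortened step adds at least $\Delta^2\lambda_{\min}(M(\mathbf 1))$ to $\mathbf 1^Tw_k$. So the number of steps is still bounded by a function of $\rho_k$, and only the iteration count changes.

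### 4.2 Issues on the linear term

The value $1/3$ can be recovered for $b\ne0$ by applying the algorithm to an auxiliary function. For $\beta>0$, define

$$f_\beta(x)=f(x)-b^Tx-\frac{3(b^Tx)^2}{2\beta}+\frac{(b^Tx)^4}{2\beta^3}.$$

This function has the form (1.3), with no linear term and one more matrix $B_j$.

**Proposition 4.7.** *Let $f$ be of the form (1.3), let $x_0=0$, and let $y$ be a global minimizer. Then $\beta^*=-b^Ty$ lies in $[0,2D]$. Suppose that $\beta>0$ and $\beta^*\le\beta\le\beta^*+\varepsilon D$. If $\hat x$ is the output of Algorithm CF on $f_\beta$, then*

$$\mathbb E\max\{\phi(\hat x),\phi(-\hat x)\}\ge(1-9\varepsilon)\kappa/3.$$

*Proof.* The inequality $f(y)\le f(-y)$ gives $\beta^*\ge0$. Stationarity gives $f(y)=\frac12b^Ty-\frac14\|u(y)\|^2$, so $\beta^*\le2D$. With $t=|b^Tx|/\beta$,

$$f_\beta(x)-\min\{f(x),f(-x)\}=\tfrac\beta2\,t(1-t)^2(t+2)\ge0.$$

At $x=y$ we have $t\le1$, and the right-hand side is at most $\frac38(\beta-\beta^*)$. Hence $\min f_\beta\le-(1-\varepsilon)D$. Now apply Corollary 4.4(i) to $f_\beta$. □

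Given bounds $0<D_-\le D\le D_+$, a suitable $\beta$ occurs among the values $\varepsilon D_-(1+\varepsilon/2)^i\le3D_+$, with $i=0,1,\dots$.

## 5 A comparison with classical descent methods

**Definition 5.1.** *Let $\Delta>0$ and $N:(0,\infty)\to\mathbb N$. We call $\{x_k\}$ a $(\Delta,N)$-descent sequence for $f$ if, for all $k\ge0$ and $t>0$,*

$$f(x_{k+1})\le f(x_k),\qquad\|x_{k+1}-x_k\|\le\Delta,\qquad\min_{i\le N(t)}\|\nabla f(x_i)\|\le t.$$

Our examples are stretched copies of a fixed coercive polynomial $F$:

$$f_R(x)=F(R^{-1}x),\qquad R=\operatorname{diag}(R_1,\dots,R_n),\quad1\le R_1\le\dots\le R_n.$$

Stretching preserves the class (1.3) and the optimal value. It does not increase the bounds on the derivatives near a level set. Standard complexity bounds depend only on these quantities and on the parameters of the method [3]. Hence one pair $(\Delta,N)$ serves for all $R$ in the case of gradient-related Armijo methods, or of trust-region methods with bounded radius.

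The same is true of (1.2) with bounded $s_k$ and curvilinear Armijo backtracking. Indeed, suppose that $d_k^T\nabla f(x_k)\le-c_1\|\nabla f(x_k)\|^2$ and $\|d_k\|\le c_2\|\nabla f(x_k)\|$. Taylor's theorem bounds $\alpha_k$ below by a multiple of $\min\{1,\|\nabla f(x_k)\|^2\}$. Each step therefore decreases $f$ by at least a multiple of $\min\{1,\|\nabla f(x_k)\|^6\}$.

The next lemma shows that stretching forces such methods to treat the variables one after another. Let $V_j=\operatorname{span}\{e_1,\dots,e_j\}$, and let $\Pi_j$ be the orthogonal projector onto $V_j$.

**Lemma 5.2.** *Let $F\in C^1(\mathbb R^n)$. Let $O_1,\dots,O_n$ be bounded open sets, let $\ell_1,\dots,\ell_n\in\mathbb R$, and put $\Omega_j=\{z\in O_j:F(z)<\ell_j\}$. Assume that:*

- *(H1) $F>\ell_j$ on $V_j\cap\partial O_j$, for every $j$;*
- *(H2) for $j<n$, every stationary point $z$ of $F|_{V_j}$ with $z\in\overline O_j$ and $F(z)\le\ell_j$ lies in $\Omega_{j+1}$.*

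*Then for every $(\Delta,N)$ there is an $R$ with the following property. Every $(\Delta,N)$-descent sequence for $f_R$ with $\|x_0\|\le R_1$ and $R^{-1}x_0\in\Omega_1$ satisfies $R^{-1}x_k\in\Omega_n$ for all large $k$.*

*Proof.* There is an $\eta>0$ such that, whenever $z\in\Omega_j$ and $\operatorname{dist}(z,V_j)\le\eta$:

1. $\operatorname{dist}(z,\partial O_j)>\eta$;
2. if $j<n$ and $\|\Pi_j\nabla F(z)\|\le\eta$, then $z\in\Omega_{j+1}$.

Otherwise, letting $\eta\to0$, compactness would give a point that violates (H1) or (H2). Set

$$R_1=\max\{1,\Delta/\eta\},\qquad R_{j+1}=\max\Big\{R_j,\ \frac{R_1+\Delta N(\eta/R_j)}\eta\Big\},\qquad z_k=R^{-1}x_k.$$

Then $\|z_{k+1}-z_k\|\le\eta$ for all $k$.

Let $k_1=0$, and let $k_{j+1}$ be the first index with $\|\nabla f_R(x_k)\|\le\eta/R_j$. Then $k_j\le k_{j+1}\le N(\eta/R_j)$. For $k\le k_{j+1}$ we have $\operatorname{dist}(z_k,V_j)\le\|x_k\|/R_{j+1}\le\eta$.

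Suppose that $z_{k_j}\in\Omega_j$, with $j<n$. By property 1 and monotonicity, $z_k\in\Omega_j$ for $k_j\le k\le k_{j+1}$. At $k=k_{j+1}$ we have $\|\Pi_j\nabla F(z_k)\|\le R_j\|\nabla f_R(x_k)\|\le\eta$, so property 2 gives $z_k\in\Omega_{j+1}$.

By induction, $z_{k_n}\in\Omega_n$. Since $V_n=\mathbb R^n$, property 1 keeps all later points in $\Omega_n$. □

**Theorem 5.3.** *Let $0<\varepsilon\le1/4$.*

*(i) There is an $F$ of the form (1.3), with $n=2$ and $b=0$, such that for all $(\Delta,N)$ and $\delta\in(0,1/3)$ some $R$ has the following property. For all $x_0$ in the disc $\|x_0\|\le\delta R_1$, apart from a fraction at most $\varepsilon$ of its area, every $(\Delta,N)$-descent sequence for $f_R$ satisfies*

$$\sup_k\phi(x_k)\le\tfrac19+\varepsilon.$$

*Every point of this disc satisfies the hypotheses of Corollary 4.4(i).*

*(ii) There is an $F$ of the form (1.3) such that for all $(\Delta,N)$ some $R$ has the following property. Every $(\Delta,N)$-descent sequence for $f_R$ with $x_0=0$ satisfies*

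$$\sup_k\phi(x_k)\le\varepsilon.$$

*Proof.* (i) Choose $\theta\in(1,3)$ with $\theta^{-2}\le1/9+\varepsilon$, and let

$$F(z)=-\tfrac12z_1^2-\tfrac\theta2z_2^2+\tfrac18\big[(z_1+z_2)^4+(z_1-z_2)^4\big].\tag{5.1}$$

Then $F(0,\sqrt\theta)=-\theta^2/4$. The points $(\pm1,0)$ are strict local minimizers, with value $-1/4$ and Hessian $\operatorname{diag}(2,3-\theta)$.

Let $O_1$ be an open disc containing $\{F\le0\}$, and let $\ell_1=-\varepsilon^2\delta^2/32$. Let $O_2$ be the union of two small discs centred at $(\pm1,0)$, on whose closures $F>-1/4$ except at the centres. Choose $\ell_2$ strictly between $-1/4$ and $\min_{\partial O_2}F$. The stationary points of $F|_{V_1}$ are $(\pm1,0)$ and the origin, and $F(0)>\ell_1$. So (H1) and (H2) hold, and we take $R$ from Lemma 5.2.

Let $\|x_0\|\le\delta R_1$ and $z=R^{-1}x_0$. Then $\|z\|\le\delta$ and $\|u(x_0)\|^2\le2\|z\|^4$. Hence $F(z)\le-\frac14\|z\|^2$ and $\|u(x_0)\|\le\delta$. As $\Gamma(0)\ge1$, the hypotheses of Corollary 4.4(i) hold.

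The strip $|z_1|<\varepsilon\delta/2$ covers at most a fraction $\varepsilon$ of the disc. Outside it, $F(z)<\ell_1$. Lemma 5.2 and monotonicity then give $f_R(x_k)\ge-1/4$ for all $k$. Therefore

$$\phi(x_k)\le\frac{F(z)+1/4}{F(z)+\theta^2/4}\le\theta^{-2}.$$

(ii) We build a chain of springs that carries a tilted double well into its shallow minimum, with almost no decrease of the objective. For $t\in[0,1]$, let

$$\psi_t(S)=\tfrac14(S-t)^3(S+3t)-\varepsilon S=\tfrac14S^4-\tfrac32t^2S^2+(2t^3-\varepsilon)S-\tfrac34t^4.$$

Then $\partial_t\psi_t(S)=-3t(S-t)^2$ and $\psi_t'(S)=(S-t)^2(S+2t)-\varepsilon$. On $[t,\infty)$ the derivative $\psi_t'$ increases from $-\varepsilon$. It has a unique zero $\mu(t)\in(t,t+1)$, which is continuous in $t$. Hence there is a $\zeta>0$ such that, for all $t\in[0,1]$,

$$\mu(t)\ge t+\zeta,\qquad\psi_t(\mu(t))\le-\varepsilon t-\zeta.\tag{5.2}$$

Choose $n$ with $h=1/(n-1)<\min\{\zeta,1/4\}$, and set $t_j=(j-1)h$. For $j<n$ the functions

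$$\sigma_j(S)=\psi_{t_j}(S)-\psi_{t_{j+1}}(S)=\int_{t_j}^{t_{j+1}}3t(S-t)^2\,dt$$

are positive, strictly convex quadratics. With $S_j=z_1+\dots+z_j$, define the coercive function

$$F(z)=\sum_{j<n}\sigma_j(S_j)+\psi_1(S_n).$$

On $V_j$ we have $S_j=\dots=S_n$, so the sum telescopes:

$$F|_{V_j}=\sum_{i<j}\sigma_i(S_i)+\psi_{t_j}(S_j).\tag{5.3}$$

In particular, $F(0)=0$.

Put $c_j=\sum_{i<j}\min\sigma_i$. Set $\ell_1=1$, and $\ell_j=c_j-\varepsilon t_j-\zeta/2$ for $j\ge2$. Let $O_1$ be an open ball containing $\{F\le\max_j\ell_j\}$, and let $O_j=O_1\cap\{S_j>t_j\}$ for $j\ge2$. Then $0\in\Omega_1$.

By (5.3), $F\ge c_j-\varepsilon t_j>\ell_j$ on $V_j\cap\{S_j=t_j\}$ for $j\ge2$. Together with the choice of $O_1$, this gives (H1).

A stationary point of (5.3) in $\overline O_j$ minimizes each $\sigma_i$ with $i<j$, and has $S_j=\mu(t_j)$. For $j=1$ this holds because $\psi_0'$ has only one real zero. By (5.2), for $j<n$ such a point satisfies $S_{j+1}=S_j>t_{j+1}$ and

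$$F\le c_j-\varepsilon t_j-\zeta<\ell_{j+1}.$$

This gives (H2).

On $O_n$ we have $F\ge\psi_1(\mu(1))\ge-\varepsilon\mu(1)\ge-2\varepsilon$. At the point with $S_j=t_j$ for $j<n$ and $S_n=-2$, we have instead

$$F\le\tfrac32h^2-\tfrac{27}4+2\varepsilon<-6.$$

Finally, add $\frac\nu4\sum_iz_i^4$ to $F$, so that it has the form (1.3) with $\sum_jB_j\succ0$. For small $\nu>0$, condition (H1) and the last two bounds persist, and so does (H2) by compactness. Lemma 5.2 and monotonicity give $\phi(x_k)\le2\varepsilon/6$ for all $k$. □

**Observation 5.4.** The instances in Theorem 5.3 are badly scaled. This is the price for covering all descent sequences at once. No stretching is needed for methods whose steps lie in the Krylov subspace generated by the gradient, as in [8]. If such a method is applied to (5.1) from a point of the $z_1$-axis, it stays on that axis, where $F\ge-1/4$, whatever its steplengths.

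**Observation 5.5.** Algorithm CF is nonmonotone, but this alone does not explain the gap in part (i). Take (5.1) with $R_1=1$ and $\|x_0\|\le1$. Consider any sequence with steps bounded by $\Delta$ that reaches $\|\nabla f_R\|\le t$ and $\nabla^2f_R\succeq-tI$ within $N(t)$ iterations. If $R_2\ge(1+\Delta N(t))/t$, the corresponding point $z$ satisfies

$$|z_2|\le t,\qquad|z_1(z_1^2+3z_2^2-1)|\le t,\qquad3z_1^2+3z_2^2-1\ge-t.$$

For small $t$ it lies within $O(t)$ of $(\pm1,0)$, where no negative curvature is left.

## 6 Limits for polynomial time methods

In this section $x_0=0$, the data are rational, and algorithms may be randomized. We say that an algorithm *guarantees* $c$ if $\mathbb E\phi\ge c$ on every instance. Since $\phi\le1$, repetition turns a guarantee of $c+\varepsilon$, with $c\ge0$, into $\phi\ge c+\varepsilon/2$ with probability tending to one.

Guruswami, Raghavendra, Saket and Wu [12] prove the following. For every $\varepsilon>0$, it is NP-hard to approximate $\max\{y^TCy:\|y\|_4\le1\}$, for symmetric $C$, within the factor $\sqrt3-\varepsilon$.

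**Proposition 6.1.** *Unless NP = RP, no polynomial time algorithm guarantees a constant larger than $1/3$ on the functions $f(x)=\frac12x^TAx+\frac14\sum_ix_i^4$.*

*Proof.* Let $v(x)=(-x^TAx)_+/\|x\|_4^2$. Minimizing along rays gives $f(x)\ge-\frac14v(x)^2$ and $f^*=-\frac14(\max v)^2$. So $\phi(x)\ge c>1/3$ implies $v(x)\ge\sqrt c\,\max v$. The quoted result, with $C=-A$, completes the proof. □

We finally show that the gain from $1/9$ to $1/3$ depends on the structure of the quartic term. We use the *planted clique hypothesis* (see, e.g., [2]). It states that no randomized polynomial time algorithm distinguishes, with probability tending to one, between the random graph $G(n,1/2)$ and the same graph with a clique planted on $\lceil n^{1/3}\rceil$ random vertices. Cliques are encoded as in Motzkin and Straus [20]. The main task is to keep the quartic form convex.

**Theorem 6.2.** *Assume the planted clique hypothesis. Consider the functions $f(x)=-\frac12\|x\|^2+\frac14P(x)$, where $P$ is a convex quartic form, positive away from the origin and given by its coefficients. Then no polynomial time algorithm guarantees a constant larger than $1/9$.*

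*Proof.* Given the graph, let $G_{ij}=1$ on edges, $G_{ij}=-1$ on non-edges, and $G_{ii}=0$. Let $S$ be the planted set, with $S=\emptyset$ if there is none, and let $\mathbf 1_S$ be its indicator vector. Fix a rational $\eta\in(0,8/9)$, set $L=\lceil\log^3n\rceil$, and define

$$P(x)=\sum_{i,j}C_{ij}x_i^2x_j^2+L\sum_ix_i^4,\qquad C_{ij}=1-\eta G_{ij}>0.$$

*The noise is small.* Write $G=\mathbf 1_S\mathbf 1_S^T+E$. We claim that there are numbers $\delta_n\to0$ such that, with probability tending to one,

$$|h^TEh|\le L\|h\|^2+\delta_n\|h\|_1^2\qquad\text{for all }h\in\mathbb R^n.\tag{6.1}$$

Let $E_0$ be the off-diagonal part of $E$, so that $\|E-E_0\|\le1$. Given $S$, the entries of $E_0$ above the diagonal are independent, centred and bounded by $1$. For unit vectors $y,z$, Hoeffding's inequality gives $\mathbb P(|y^TE_0z|>t)\le2e^{-t^2/4}$.

Take a $1/4$-net of size at most $9^L$ in the unit sphere of each coordinate subspace of dimension $L$. Apply a union bound over the at most $(9n)^{2L}$ pairs of net points, with $t=4\sqrt{L\log(9n)}$. With probability tending to one, we obtain $|y^TE_0z|\le2t\|y\|\|z\|$ for all vectors $y,z$ with at most $L$ nonzero entries.

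Now split $h$ into blocks $h^{(i)}$ of $L$ entries, in decreasing order of magnitude. Since $\|h^{(i+1)}\|\le\|h^{(i)}\|_1/\sqrt L$, we have $\sum_i\|h^{(i)}\|\le\|h\|+\|h\|_1/\sqrt L$. Hence

$$|h^TEh|\le(4t+1)\|h\|^2+\frac{4t}L\|h\|_1^2.$$

As $t=o(L)$, this proves (6.1) for large $n$.

*The form $P$ is convex.* Fix $x$ and $v$, and put $h_i=x_iv_i$. Since $C_{ij}>0$ and $x_i^2v_j^2+x_j^2v_i^2\ge2|h_i||h_j|$,

$$\tfrac14v^T\nabla^2P(x)v=\sum_{i,j}C_{ij}x_i^2v_j^2+2h^TCh+3L\|h\|^2\ge|h|^TC|h|+2h^TCh+3L\|h\|^2.$$

Here $|h|$ is the vector of absolute values. By (6.1), applied to $h$ and $|h|$, the right-hand side is at least $J(\eta)-3\delta_n\|h\|_1^2$, where

$$J(\eta)=\|h\|_1^2+2(\mathbf 1^Th)^2-\eta\big[(\mathbf 1_S^T|h|)^2+2(\mathbf 1_S^Th)^2\big].$$

Let $a$ and $c$ be the sums of $h_i$ over $S$ and over its complement. Let $\bar a\ge|a|$ and $\bar c\ge|c|$ be the corresponding sums of $|h_i|$. Then

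$$J(8/9)=\big(\tfrac19\bar a^2+2\bar a\bar c+\bar c^2\big)+\big(\tfrac29a^2+4ac+2c^2\big)\ge\tfrac13a^2+2ac+3c^2=\tfrac13(a+3c)^2\ge0.$$

The function $J$ is affine in $\eta$, and $J(0)\ge\|h\|_1^2$. Hence $J(\eta)\ge(1-9\eta/8)\|h\|_1^2$, and $P$ is convex for large $n$.

*The two cases are separated.* If $S=\emptyset$, apply (6.1) with $h_i=x_i^2$. This gives $P(x)\ge(1-\delta_n)\|x\|^4$, so

$$f^*\ge-\frac1{4(1-\delta_n)}.$$

If a clique is planted, then $P(\mathbf 1_S/\sqrt{|S|})=1-\eta+(\eta+L)/|S|$, so

$$f^*\le-\frac{1-o(1)}{4(1-\eta)}.$$

Suppose that an algorithm guarantees $1/9+\varepsilon$. Choose $\eta$ with $1-\eta<1/9+\varepsilon/2$. Run the algorithm $n$ times, cutting each run off at its polynomial time bound. In the planted case, with probability tending to one, some run finds a value below $-\frac14-\varepsilon'$, for a fixed $\varepsilon'>0$. In the other case, with probability tending to one, no such value exists. This contradicts the hypothesis. □

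By Proposition 2.2, every second order critical point attains $1/9$ on this class, so the threshold in Theorem 6.2 is exact.
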